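# How Far Tradable Itô Signatures Reach: A Sharp Threshold at Elasticity 2/3 in the CEV Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wang and Zhang hedge derivatives with linear combinations of the Itô signature of price and time. They prove a hedging guarantee under constant diffusion and ask how far it extends without loss of tradability. We answer this question for the CEV model $dX=\eta X^\beta dW$ with $1/2<\beta\le1$: signature hedges are dense in $L^p$, $1\le p<\infty$, if and only if $\beta\le2/3$. Above this threshold, and in particular under Black–Scholes, every call and put keeps a positive mean absolute hedging error, uniformly over depths, deterministic grids and coefficients. The Stratonovich signature remains dense up to $\beta=3/4$. We also treat positive Lipschitz volatilities on the real line whose variance is subquadratic and grows at least like $\log^{1+\varepsilon}|x|$ in both wings. There, a continuous, polynomially bounded payoff on finitely many dates can be approximated in $L^p$, $p>1$, only if it is affine in each price increment. If this variance is capped at a large level $\Lambda$, an error floor persists up to depth $e^{c\Lambda}$.

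**Keywords:** Itô signature, dynamic hedging, universal approximation, CEV model, volatility smile, Laplace duality.

**JEL Classification:** G13; C65.

## 1 Introduction

**Signature Hedges.** Guo, Wang and Zhang (2026), henceforth GWZ, observe that every discretized Itô-signature coordinate of price and time is either cash or a trading gain. A regression of a payoff on these coordinates is therefore already a hedge. The method can become accurate only if the payoff lies in the closed span of the coordinates.

**The Tradability Gap.** GWZ prove their hedging guarantee under constant diffusion. For state-dependent volatility, including constant elasticity of variance (CEV), they pass to the signature of a transformed price, which need not be tradable. Their conclusion leaves open how far the tradable signature itself can go. When quadratic variation is random, the span of the Itô coordinates is in general not an algebra, so Stone–Weierstrass arguments do not apply.

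**Our Work.** We locate the exact boundary within the CEV family and show that a two-sided smile causes failure at much slower growth. All our markets have one risky asset and are complete. The error floors therefore come from the class of hedges alone.

**Main Results.**

1. For CEV with $1/2<\beta\le 1$, signature hedges are dense in $L^p$ exactly when $\beta\le2/3$. For larger $\beta$, no European or arithmetic Asian call or put with positive strike can be approximated, even in $L^1$ (Theorem 1).
2. For subquadratic smiles that pass a logarithmic integral test, we determine all continuous, polynomially bounded, discretely monitored payoffs that can be approximated in $L^p$, $p>1$. They are the multi-affine functions of the increments (Theorem 2).
3. If such a smile is capped at a large variance $\Lambda$, a payoff excluded by Theorem 2 keeps a fixed error at all depths up to $e^{c\Lambda}$ (Theorem 3).

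The Stratonovich signature is dense for $\beta\le3/4$ and for smiles whose variance grows at most linearly (Proposition 1). In these models, the failures are the price of tradability.

**Related Literature.** Ceylan, Kwossek and Prömel (2026) prove universality of the Itô signature after adjoining quadratic variation. Harang, Benth and Straum (2024) use polynomials in the signature. Both enlarge the feature set beyond the tradable one. Ceylan and Prömel (2025) prove $L^p$ universality of geometric signatures under exponential moments, and Abi Jaber et al. (2026) give rates for Brownian expansions.

Our question is a form of chaotic representation. The theory of Itô (1951) and its extension by Di Tella and Engelbert (2016) require a deterministic bracket, whereas ours is random. At $\beta=1$ our negative result is related to the moment indeterminacy of the lognormal law (Heyde, 1963). For $2/3<\beta\le3/4$ polynomials are dense, so indeterminacy cannot explain it.

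Several tools are borrowed. The truncated stable dual process in Lemma A.3 is the non-spatial version of the one in Mytnik (1998); see Foucart and Vidmar (2025) for Laplace duality in general. We apply it along each fixed price path. Lemma A.2 follows the idea of Watson's (1912) uniqueness theorem for asymptotic series. The lower bounds use the logarithmic-integral method of weighted polynomial approximation (Koosis, 1988). Our smile condition is modeled on Täcklind's (1936) nonuniqueness condition for the heat equation. Lemma A.6 uses the logarithmic convexity argument of Agmon and Nirenberg (1967).

**Outline.** Section 2 defines the hedges. Section 3 treats CEV and Section 4 treats smiles. Section 5 compares the two signatures, and Section 6 concludes. The proofs are in Appendix A.

## 2 Hedging Framework

Fix $T>0$. The price is a martingale diffusion
$$dX_t=\sigma(X_t)\,dW_t,\qquad X_0=x_0,$$
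with local variance $v=\sigma^2\le C(1+x^2)$. All $L^p$ spaces refer to the $\sigma$-field generated by $(X_t)_{t\le T}$, and $p<\infty$ throughout.

Put $\tilde X_t=(X_t,t)$. For a multi-index $\Gamma$ with entries in $\{1,2\}$ and a deterministic partition $\pi=\{s_r\}$ of $[0,T]$, set $S^\emptyset=S^{\emptyset,\pi}=1$ and
$$S_t^{(\Gamma,i)}=\int_0^tS_u^\Gamma\,d\tilde X_u^i,\qquad S_{s_k}^{(\Gamma,i),\pi}=\sum_{r<k}S_{s_r}^{\Gamma,\pi}\big(\tilde X^i_{s_{r+1}}-\tilde X^i_{s_r}\big).$$

**Definition 1 (Signature hedges and oracle error).** A *signature hedge of depth $m$* is a linear combination of the $S_T^\Gamma$ with $|\Gamma|\le m$, or of the $S_T^{\Gamma,\pi}$ with $|\Gamma|\le m$ for some $\pi$. For a payoff $F\in L^p$, let
$$e_p(F;m)=\inf\{\|F-H\|_p: H\text{ is a signature hedge of depth }m\},\qquad e_p(F)=\inf_m e_p(F;m).$$

The initial cash, the grid and the coefficients are all optimized. Thus $e_2(F)^2$ is a lower bound for the oracle error in Theorem 7 of GWZ. It also bounds the out-of-sample mean-square error of every fitted signature hedge, whatever the estimator and the sample size.

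## 3 The Sharp Threshold in the CEV Model

### 3.1 Asset Dynamics

**Assumption 1 (CEV).** $\sigma(x)=\eta x^\beta$ with $\eta>0$, $x_0>0$ and $1/2<\beta\le1$. The price is absorbed if it reaches zero.

The case $\beta=1$ is the Black–Scholes model used in the simulations of GWZ. Write $\bar X=T^{-1}\int_0^TX_t\,dt$.

### 3.2 Universal Approximation and Its Failure

**Theorem 1 (Threshold at $2/3$).** *Let Assumption 1 hold.*

*(a) If $\beta\le2/3$, then $e_p(F)=0$ for every $p\ge1$ and every $F\in L^p$. Discrete hedges on uniform grids suffice.*

*(b) Let $\beta>2/3$ and $K>0$. Let $F\ge0$ be integrable with $\mathbb P(F>0,X_T>0)>0$. If $F$ vanishes on $\{X_T>K\}$, or vanishes on $\{\bar X>K\}$, then $e_1(F)>0$. Moreover, $e_1>0$ for each of*
$$(K-X_T)^+,\qquad (X_T-K)^+,\qquad (K-\bar X)^+,\qquad (\bar X-K)^+.$$

Part (a) extends the $\varepsilon$-hedging guarantee of GWZ to unbounded, degenerate volatility. It needs no transformation of the price, no continuity of the payoff and no compact support. Part (b) shows that the range of $\beta$ cannot be enlarged upward, however short the maturity. Since CVaR dominates the mean, the CVaR of the absolute hedging error has a positive floor as well.

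The proof of (a) first shows that certain stochastic exponentials of the price lie in the closed span. It then approximates $\exp(-\sum_j\lambda_jX_{t_j})$ by positive mixtures of these exponentials.

The proof of (b) suggests where $2/3$ comes from. Add a deterministic drift of size $\lambda$ to the price. The mean of any signature hedge is then a polynomial in $\lambda$. For complex $\lambda$ with $|\arg\lambda|<\pi/4$, a suitable drift has a likelihood ratio of size roughly $\exp(|\lambda|^{2-2\beta})$. The remaining sector has opening $3\pi/2$, and bounds of order below $2/3$ propagate across it. Finally, $2-2\beta<2/3$ means $\beta>2/3$.

## 4 Two-Sided Smiles

### 4.1 Classification of Approximable Payoffs

**Assumption 2 (Smile).** The function $\sigma:\mathbb R\to(0,\infty)$ is globally Lipschitz, $v(x)=o(x^2)$ as $|x|\to\infty$, and
$$\int_1^\infty\frac{dr}{r\,w(r)}<\infty,\qquad\text{where } w(r)=\inf_{|x|\ge r}v(x).$$

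**Example 1.** The variances $\log^{1+\varepsilon}(e+x^2)$ with $\varepsilon>0$, and $(1+x^2)^\varepsilon$ with $0<\varepsilon<1$, satisfy Assumption 2. They also satisfy Assumptions 1–5 of GWZ.

Fix dates $0=t_0<\dots<t_n=T$ and a continuous function $\varphi:\mathbb R^n\to\mathbb R$ of polynomial growth. Consider
$$F=\varphi(X_{t_1}-X_{t_0},\dots,X_{t_n}-X_{t_{n-1}}).\tag{1}$$
Call $\varphi$ *multi-affine* if it is affine in each variable when the others are fixed.

**Theorem 2 (Only multi-affine payoffs survive).** *Let Assumption 2 hold, let $p>1$, and let $F$ be as in (1). Then $e_p(F)=0$ if and only if $\varphi$ is multi-affine.*

A multi-affine payoff is already replicated by trading on its monitoring dates. Greater depth and faster trading therefore add no payoff of the form (1). Among European payoffs in this class, only positions in cash and the asset can be approximated.

### 4.2 Depth Lower Bound under Bounded Volatility

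**Theorem 3 (Exponential depth).** *Let $v$ satisfy Assumption 2, let $p>1$, and let $F$ be as in (1) with $\varphi$ not multi-affine. There are $c,\Lambda_0>0$ such that, for every $\Lambda\ge\Lambda_0$, in the model with local variance $\min(v,\Lambda)$,*
$$e_p(F;m)\ge c\qquad\text{for all }m\le e^{c\Lambda}.$$

The capped models have bounded, uniformly elliptic, Lipschitz volatility. No bound on the required depth that is polynomial in the ratio of largest to smallest variance can therefore hold in that class.

## 5 Comparison with the Stratonovich Signature

**Proposition 1.** *Let Assumption 1 hold with $\beta\le3/4$, or let Assumption 2 hold with $v(x)\le C(1+|x|)$. Then linear functionals of the Stratonovich signature of $\tilde X$ are dense in $L^p$ for every $p\ge1$.*

This follows from a standard moment argument. Together with Theorems 1 and 2, it gives the following picture in $L^2$.

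| Model | Stratonovich span | Tradable Itô span |
|---|---|---|
| CEV, $1/2<\beta\le2/3$ | dense | dense |
| CEV, $2/3<\beta\le3/4$ | dense | closure contains no call with positive strike |
| $v=\log^{1+\varepsilon}(e+x^2)$ | dense | closure contains (1) only for multi-affine $\varphi$ |

**Remark 1 (Physical measure).** Suppose that the market price of risk is bounded. Then the density of the physical measure and its inverse have all moments. By Hölder's inequality, Theorems 1 and 2 remain true under that measure, with errors measured in $L^p$ for any $p>1$.

## 6 Conclusion

Within the CEV range $1/2<\beta\le1$, tradable Itô signatures are universal up to and including $\beta=2/3$, and no further. With two growing wings, slightly more than logarithmic growth of the variance already rules out every call and put.

We do not estimate the size of the error floors, which may be very small at short maturities. We also do not claim that the integral test in Assumption 2 is necessary. Theorem 3 leaves undecided whether a capped smile is universal at unlimited depth.

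## Appendix A. Lemmas and Proofs

Constants $c,C>0$ may change from line to line, and $p'$ is the conjugate exponent of $p$. Standard stochastic calculus is used as in Revuz and Yor (1999). We also use the following consequence of the finiteness of the logarithmic integral (Koosis, 1988, Chapter III).

**(U)** A bounded holomorphic function on a half-plane vanishes identically if it is continuous up to the boundary line and decays exponentially along one end of that line.

### A.1 Lemmas

For bounded Borel functions $h_i$, put $I_t(\emptyset)=1$ and
$$I_t(h_1,\dots,h_k)=\int_0^tI_u(h_1,\dots,h_{k-1})h_k(u)\,dX_u.$$
Let $\mathcal I_m$ be the span of the $I_T(h_1,\dots,h_k)$ with $k\le m$, and let $\mathcal I=\bigcup_m\mathcal I_m$.

**Lemma A.1 (Hedges as iterated integrals).**

*(i) Every signature hedge of depth $m$ belongs to $\mathcal I_m$.*

*(ii) Every element of $\mathcal I$ is an $L^p$ limit of discrete signature hedges on uniform grids. Hence $e_p(F)$ is the $L^p$ distance from $F$ to $\mathcal I$.*

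*(iii) Let $a$ be a bounded complex function. Let $Z$ be a continuous square-integrable complex martingale with $Z_0=1$ and $d\langle Z,X\rangle_t=a(t)Z_t\,dt$. Then*
$$\mathbb E[Z_TI_T(h_1,\dots,h_k)]=\int_{0<u_1<\dots<u_k<T}\prod_{i=1}^kh_i(u_i)a(u_i)\,du.$$

*Proof.* (i) A discrete coordinate is a combination of products of at most $m$ increments over distinct grid cells. Each such product is an iterated integral of indicators. A continuous coordinate is, by induction, a sum of terms $Q(t)I_t(h_1,\dots,h_k)$ with $Q$ and the $h_i$ polynomial and $k\le|\Gamma|$. Integration against $dX$ preserves this form. So does integration against $dt$, after integrating by parts.

(ii) The variable $\sup_t|X_t|$ has all moments. For $p\ge2$, the Burkholder–Davis–Gundy (BDG), Minkowski and Hölder inequalities give
$$\sup_t\Big\|\int_0^thY\,dX\Big\|_p\le C\|h\|_{L^2[0,T]}\sup_t\|Y_t\|_{2p}.\tag{2}$$
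It therefore suffices to treat polynomial $h_i$. Integration by parts and induction show that $tS_t^\Gamma$ is a combination of coordinates with constant coefficients. The same then holds for $I_t(h_1,\dots,h_k)$. Finally, extend the discrete coordinates as step functions. Induction with (2) shows that they converge to the continuous coordinates in every $L^p$, uniformly in $t$, as the mesh tends to zero.

(iii) Taking expectations in the product formula gives
$$\mathbb E[Z_tI_t(h_1,\dots,h_k)]=\int_0^th_k(u)a(u)\,\mathbb E[Z_uI_u(h_1,\dots,h_{k-1})]\,du.$$
Iterate. ∎

In Lemmas A.2–A.4, Assumption 1 holds. Rescaling time, we take $\eta=1$. Put
$$\alpha=2\beta,\qquad\gamma=2\beta-1,$$
so that $\beta\le2/3$ means $\gamma\le1/3$. Let $\mathcal C$ be the set of positive piecewise $C^1$ functions on $[0,T]$ that are bounded away from zero and whose finitely many jumps are downward. For real or complex piecewise $C^1$ functions $h$, define
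$$\begin{aligned}\mathcal E(h)&=\exp\Big(-\int_0^Th\,dX-\frac12\int_0^Th^2X^\alpha dt\Big)\\&=\exp\Big(h(0)x_0-h(T)X_T+\int_0^TX\,dh-\frac12\int_0^Th^2X^\alpha dt\Big).\end{aligned}\tag{3}$$

**Lemma A.2 (From iterated integrals to exponentials).** *Let $\beta\le2/3$ and $p\ge2$. If $U\in L^{p'}$ annihilates $\mathcal I$, then $\mathbb E[U\mathcal E(h)]=0$ for every $h\in\mathcal C$.*

*Proof.* **Step 1: nonincreasing $h$.** For $|\arg z|\le\pi/4$, formula (3) gives $|\mathcal E(zh)|\le e^{|z|h(0)x_0}$. Thus $\Psi(z)=\mathbb E[U\mathcal E(zh)]$ is holomorphic inside this sector. The Hermite formula for iterated integrals gives, pathwise,
$$\mathcal E(zh)=\sum_{k\ge0}(-z)^kJ_k,\qquad J_k=I_T(h,\dots,h)\in\mathcal I_k.$$

Let $Y=\sup_tX_t$. The BDG constant for continuous martingales is $O(\sqrt q)$, so $\|Y\|_q\le x_0+C\sqrt q\,\|Y\|_q^\beta$ for $q\ge2$. Hence $\|Y\|_q\le Cq^{1/(1-\gamma)}$. Fix $B\ge1$ so large that
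$$V_n=\frac{Y}{Bn^{1/(1-\gamma)}}\qquad\text{satisfies}\qquad\|V_n^n\|_p\le e^{-n}\quad(n\ge1).$$
Let $0<\varepsilon<1$, and let $z$ lie in the sector with $|z|\le(\varepsilon/B)n^{-\gamma/(1-\gamma)}$. By (3), for every $\zeta\in\mathbb C$,
$$|\mathcal E(\zeta zh)|\le\exp\big(C|\zeta z|Y+C|\zeta z|^2Y^{1+\gamma}\big)\le\exp\big(C\varepsilon n(|\zeta|V_n+|\zeta|^2V_n^{1+\gamma})\big).$$
Apply Cauchy's estimate in $\zeta$, with radius $e$ on $\{V_n\le1\}$ and radius $1/V_n$ on $\{V_n>1\}$. For a small fixed $\varepsilon$, this gives $|z^kJ_k|\le e^{n/2-k}$ on the first event and $|z^kJ_k|\le e^{n/2}V_n^k$ on the second. Since also $|\mathcal E(zh)|\le C$,
$$\Big|\mathcal E(zh)-\sum_{k<n}(-z)^kJ_k\Big|\le2e^{-n/2}+Cne^{n/2}V_n^n.$$
Pairing with $U$ yields $|\Psi(z)|\le Cne^{-n/2}$.

Since $\gamma/(1-\gamma)\le1/2$, we may take $n=\lfloor(\varepsilon/B)^2|z|^{-2}\rfloor$ for small $z$. It follows that $|\Psi(\omega^{-1/2})|\le Ce^{-c|\omega|}$ for $\operatorname{Re}\omega\ge1$. By (U), $\Psi\equiv0$.

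**Step 2: general $h\in\mathcal C$.** Put $h_\kappa(t)=h(t)+\kappa(T-t)$. This function is nonincreasing for all $\kappa\ge\kappa_0$, for some $\kappa_0\ge0$. On a thin complex neighborhood of $[0,\kappa_0+1]$ we have $\operatorname{Re}(h_\kappa^2)\ge c$. The terminal term and the jump terms in (3) are nonpositive. Since $\alpha>1$,
$$\log|\mathcal E(h_\kappa)|\le C+\int_0^T\big(CX_t-\tfrac c2X_t^\alpha\big)\,dt\le C'.$$
So $\mathbb E[U\mathcal E(h_\kappa)]$ is holomorphic on that neighborhood. It vanishes on $[\kappa_0,\kappa_0+1]$ by Step 1, and hence at $\kappa=0$. ∎

**Lemma A.3 (The exponentials are total).** *Let $\beta<1$. If $U\in L^1$ and $\mathbb E[U\mathcal E(h)]=0$ for all $h\in\mathcal C$, then $U=0$.*

*Proof.* Fix $0<s_1<\dots<s_n=T$ and $\lambda_1,\dots,\lambda_n>0$. Put $\ell=\sum_j\lambda_j$ and $G=\exp(-\sum_j\lambda_jX_{s_j})$. By uniqueness of Laplace transforms and a monotone class argument, it suffices to prove $\mathbb E[UG]=0$.

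**Step 1: the dual process.** For $\varepsilon>0$, define
$$\Pi(dz)=\frac{\mathbf 1_{\{z>\varepsilon\}}\,dz}{\Gamma(-\alpha)z^{1+\alpha}},\qquad b=\int z\,\Pi(dz),\qquad v_\varepsilon(x)=\int(e^{-xz}-1+xz)\,\Pi(dz).$$
Since $1<\alpha<2$, the measure $\Pi$ is positive and finite, and $b<\infty$. Also $v_\varepsilon(x)\uparrow x^\alpha$ for $x\ge0$ as $\varepsilon\downarrow0$.

On an auxiliary space with expectation $\mathbb E'$, start a process $k$ at $k_0=\lambda_n$ with the following dynamics.

- Between jumps, $k'=-bk^2/2$.
- It jumps upward by $z$ at rate $\frac12k^2\,\Pi(dz)$.
- It jumps upward by $\lambda_j$ at time $T-s_j$, for each $j<n$.

Fix $R>\ell$ and stop the process at $\tau=\inf\{u:k_u>R\}$. It stays positive and has finitely many jumps on $[0,\tau\wedge T]$. Let $N$ be $k$ with its deterministic jumps removed. For a fixed continuous function $y\ge0$, set
$$D_u=\exp\Big(-\int_{(0,u]}y\,dN-\frac12\int_0^uk^2v_\varepsilon(y)\,ds\Big),\qquad u\le\tau\wedge T.$$
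A random jump of size $z$ multiplies $D$ by $e^{-yz}$. Between jumps, $\log D$ grows at rate
$$\tfrac12k^2\big(by-v_\varepsilon(y)\big)=\tfrac12k^2\int(1-e^{-yz})\,\Pi(dz).$$
This exactly compensates the jumps. So $D$ is a martingale, and it is bounded uniformly in $y$.

Apart from the deterministic jumps, the drift of $kD$ is $\frac12k^2D\int z(e^{-yz}-1)\Pi(dz)\le0$. Hence $\mathbb E'[k_{\tau\wedge T}D_{\tau\wedge T}]\le\ell$, and so $\mathbb E'[D_\tau;\tau\le T]\le\ell/R$. Therefore
$$1-\ell/R\le\mathbb E'[D_T;\tau>T]\le1.\tag{4}$$

**Step 2: the mixture.** On $\{\tau>T\}$, the function $h(t)=k_{T-t}$ belongs to $\mathcal C$. Fix a price path and take $y(u)=X_{T-u}$. Then (3) reads
$$e^{-h(0)x_0}\mathcal E(h)=G\,D_T\exp\Big(-\frac12\int_0^Th^2\big(X^\alpha-v_\varepsilon(X)\big)dt\Big).$$
Let $A=\mathbb E'[e^{-h(0)x_0}\mathcal E(h);\tau>T]$. The integrand is bounded, so Fubini's theorem gives $\mathbb E[UA]=0$. By (4),
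$$G\Big(1-\frac\ell R\Big)\exp\Big(-\frac{R^2}2\int_0^T\big(X^\alpha-v_\varepsilon(X)\big)dt\Big)\le A\le G.$$
Let $\varepsilon\downarrow0$ and then $R\to\infty$. Dominated convergence gives $\mathbb E[UG]=0$. ∎

**Lemma A.4 (Bounded complex likelihood ratios).** *Let $\beta>2/3$. There are $\rho\in(0,2/3)$ and $\theta\in(0,\pi/4)$ with $\rho(\pi-\theta)<\pi/2$ and the following property. For $\lambda$ in the closed sector $|\arg\lambda|\le\theta$ and $a(t)=1+\lambda t^2$, there is a bounded martingale $Z=Z^{(\lambda)}$ as in Lemma A.1(iii). It satisfies $Z_T=0$ on $\{X_T=0\}$. On $\{X_T>0\}$ we have $Z_T^{(0)}>0$ and, with constants independent of $\lambda$,*
$$\log|Z_T|\le C(1+|\lambda|^\rho)-\frac{\operatorname{Re}a(T)}{\gamma X_T^\gamma}-c\int_0^T|a|^2X^{-\alpha}dt.\tag{5}$$

*Proof.* Since $1/3<\gamma\le1$, we can choose $\kappa$ with
$$\gamma+\tfrac13<\kappa<\min(2\gamma,\,1+\gamma/2).$$
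Put $\rho=1+\gamma-\kappa$, and take $\theta$ close enough to $\pi/4$. Then $\operatorname{Re}(a^2)\ge\cos(2\theta)|a|^2$ and $|a|\ge\operatorname{Re}a\ge1+|\lambda|t^2\cos\theta$.

Before absorption, define
$$Z_t=\exp\Big(\int_0^taX^{-\alpha}dX-\frac12\int_0^ta^2X^{-\alpha}ds\Big).$$
With $u=1/X$, Itô's formula gives $X^{-\alpha}dX=-d(u^\gamma)/\gamma+\beta u\,dt$. Integrating by parts,
$$\log|Z_t|=\frac{x_0^{-\gamma}-\operatorname{Re}a(t)\,u_t^\gamma}{\gamma}+\int_0^t\Big(\frac{\operatorname{Re}a'}{\gamma}u^\gamma+\beta u\operatorname{Re}a-\frac12\operatorname{Re}(a^2)u^{1+\gamma}\Big)ds.$$
Split the negative term into three equal parts. Pair one part with each of the first two terms, and maximize each pair over $u>0$. The integrand is then at most
$$C|a'|^{1+\gamma}|a|^{-2\gamma}+C|a|^{1-1/\gamma}-c|a|^2u^{1+\gamma}.$$
The middle term is bounded. For the first, $|a|^{-2\gamma}\le C(|\lambda|t^2)^{-\kappa}$. Its integral is thus at most $C|\lambda|^\rho\int_0^Tt^{1+\gamma-2\kappa}dt$, which is finite because $2\kappa<2+\gamma$.

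This proves (5) at every time before absorption. In particular, $Z$ is bounded and tends to zero at absorption. Extended by zero, it is a bounded continuous martingale with $d\langle Z,X\rangle=aZ\,dt$. ∎

In Lemmas A.5 and A.6, Assumption 2 holds. It implies that $v(x)\to\infty$ as $|x|\to\infty$, and hence that $\inf v>0$. For $\Lambda\in[1,\infty]$, let $\mathbb E_x^\Lambda$ refer to the model with variance $v_\Lambda=\min(v,\Lambda)$ started at $x$. We omit $\Lambda=\infty$ from the notation. For a bounded complex function $a$, define
$$M_t=\int_0^t\frac{dX}{v_\Lambda(X)},\qquad Z_t^a=\exp\Big(\int_0^ta\,dM-\frac12\int_0^ta^2\,d\langle M\rangle\Big).$$
The bracket of $M$ is bounded. So $Z^a$ satisfies the hypotheses of Lemma A.1(iii), and each of its moments is bounded uniformly in $x$ and $\Lambda$. Below we apply Itô's formula to functions with Lipschitz derivative, as the Itô–Tanaka and occupation formulas permit.

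**Lemma A.5 (Slow growth on the diagonals).** *For each $q\ge1$ there is an even continuous function $\psi\ge0$ with $\int\psi(y)(1+y^2)^{-1}dy<\infty$ such that*
$$\log\|Z_\delta^\lambda\|_q\le\psi(|\lambda|^2)+C|\lambda|^2/\Lambda$$
*for all $x$, $\Lambda$, $\delta\le T$, and all constants $\lambda\in\mathbb C$ with $\operatorname{Re}(\lambda^2)=0$.*

*Proof.* For $R\ge1$, let $\chi$ equal one on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Let $G'=\chi/v_\Lambda$ and $\sigma_\Lambda=\sqrt{v_\Lambda}$. Then
$$\int_0^\delta\chi(X)\,dM=G(X_\delta)-G(x)-\frac12\int_0^\delta\Big(\chi'-2\chi\frac{\sigma_\Lambda'}{\sigma_\Lambda}\Big)(X)\,dt,$$
which is at most $CR$ in absolute value. The martingale $\int(1-\chi(X))\,dM$ has bracket at most $T/w(R)+T/\Lambda$. Since $|Z_\delta^\lambda|=e^{(\operatorname{Re}\lambda)M_\delta}$, we get
$$\log\|Z_\delta^\lambda\|_q\le C\big(R|\lambda|+|\lambda|^2/w(R)+|\lambda|^2/\Lambda\big).$$
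Take $R=1+|\lambda|^{1/2}$ and $\psi(y)=C\big(1+|y|^{3/4}+|y|/w(1+|y|^{1/4})\big)$. The required integrability follows from the integral test in Assumption 2. ∎

**Lemma A.6 (Fast growth on the imaginary axis).** *For every sufficiently small $\delta>0$ there is $c>0$ such that, for all large real $\xi$,*
$$\sup_{x}\ \sup_{\|g\|_\infty\le1}\big|\mathbb E_x[Z_\delta^{i\xi}g(X_\delta)]\big|\ge e^{c\xi^2},$$
*where $g$ ranges over complex Borel functions.*

*Proof.* With $G'=1/v$, we have $M_\delta=G(X_\delta)-G(x)+\int_0^\delta(\sigma'/\sigma)(X)\,dt$. The left side is therefore the supremum-norm operator norm of
$$Q_\delta g(x)=\mathbb E_x\Big[e^{\int_0^\delta V(X_t)dt}g(X_\delta)\Big],\qquad V=\frac{\xi^2}{2v}+i\xi\frac{\sigma'}\sigma.$$
The generator $L$ of $X$ is self-adjoint on $L^2(dx/v)$, and its domain contains $C_c^\infty$. Since $V$ is bounded, the Dyson series shows that $Q_\delta=e^{\delta(L+V)}$ and that $Q_\delta$ is symmetric for the bilinear pairing. Its $L^1$ norm is thus bounded by its supremum norm. By the Riesz–Thorin theorem, so is its $L^2$ norm. We bound the $L^2$ norm from below.

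Write $L+V=A+B$, where $A=L+\xi^2/(2v)$ is self-adjoint and $B$ is skew-adjoint with $\|B\|\le C\xi$. Fix a unit vector $f\in C_c^\infty$. Put $u=Q_tf$, $N=\|u\|^2$ and $r=\langle Au,u\rangle/N$. As long as $N>0$, we have $N'=2rN$ and
$$r'=\frac2N\Big(\|(A-r)u\|^2+\operatorname{Re}\langle(A-r)u,Bu\rangle\Big)\ge-\tfrac12\|B\|^2.$$
In particular $N$ never vanishes. Also $r(0)=c_0\xi^2-C$, where $c_0=\frac12\int|f|^2v^{-2}dx$. Hence
$$\log N(\delta)\ge2\delta(c_0\xi^2-C)-C\delta^2\xi^2,$$
which proves the claim for small $\delta$. ∎

### A.2 Proofs

**Proof of Theorem 1.** (a) It suffices to treat $p\ge2$. By Lemmas A.2 and A.3, only $U=0$ in $L^{p'}$ annihilates $\mathcal I$. By the Hahn–Banach theorem, $\mathcal I$ is dense in $L^p$. Apply Lemma A.1(ii).

(b) Suppose that $H_j\in\mathcal I$ and $H_j\to F$ in $L^1$. By Lemma A.1(iii), the function $\Phi_j(\lambda)=\mathbb E[Z_T^{(\lambda)}H_j]$ on the sector $|\arg\lambda|\le\theta$ is the restriction of a polynomial. By (5), on that sector and uniformly in $j$,
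$$|\Phi_j(\lambda)|\le Ce^{C|\lambda|^\rho}.\tag{6}$$
On the complementary sector,
$$\operatorname{Re}\big((-\lambda)^\rho\big)\ge|\lambda|^\rho\cos\big(\rho(\pi-\theta)\big),$$
and the cosine is positive. For a large $C'$ independent of $j$, the function $\Phi_j(\lambda)e^{-C'(-\lambda)^\rho}$ is bounded by $C$ on the two boundary rays and tends to zero at infinity. The maximum principle extends (6), with larger constants, to all of $\mathbb C$.

By Montel's theorem, a subsequence converges to an entire function $\Phi$ that satisfies (6). For $\lambda\ge0$ we have $\Phi(\lambda)=\mathbb E[Z_T^{(\lambda)}F]$.

Let $\lambda\ge0$. On $\{0<X_T\le K\}$, the second term in (5) is at most $-c\lambda$. On $\{\bar X\le K,\,X_T>0\}$, Jensen's inequality on $[T/2,T]$ shows that the third term is at most $-c\lambda^2$. Under either hypothesis on $F$, therefore, $|\Phi(\lambda)|\le Ce^{-c\lambda}$.

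For large $C''$, the function $\Phi(\lambda)e^{-C''(-i\lambda)^\rho}$ is bounded on the upper half-plane. By (U), $\Phi\equiv0$. This contradicts $\Phi(0)=\mathbb E[Z_T^{(0)}F]>0$.

Both puts satisfy the hypotheses on $F$, by the support theorem for the diffusion on $(0,\infty)$. The calls follow by put–call parity, since $X_T$, $\bar X$ and constants lie in $\mathcal I$. ∎

**Proof of Theorems 2 and 3.** If $\varphi$ is multi-affine, then $F\in\mathcal I_n$, so $e_p(F)=0$. Now let $\varphi$ not be multi-affine, and suppose that either theorem fails. Then there are $\Lambda_j\in[1,\infty]$, integers $m_j\ge1$, and $H_j\in\mathcal I_{m_j}$ in the model with variance $v_{\Lambda_j}$, such that
$$\frac{1+\log m_j}{\Lambda_j}\to0,\qquad\mathbb E_{x_0}^{\Lambda_j}|F-H_j|^p\to0.\tag{7}$$
For Theorem 2 we take $\Lambda_j=\infty$. We derive a contradiction from (7).

**Step 1: a family of linear constraints.** Take $\psi$ from Lemma A.5 with $q=2p'$. Let $\mathcal P$ denote the Poisson integral for the half-plane $\operatorname{Re}\zeta>0$. By dominated convergence, $\mathcal P\psi(r)=o(r)$ as $r\to+\infty$. Let $O$ be holomorphic on this half-plane with $|O|=e^{-\mathcal P\psi}$. Its boundary values satisfy $|O(iy)|=e^{-\psi(y)}$ almost everywhere.

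For $x\in\mathbb R$, $0<\delta\le T$, $r>0$ and $g$ of polynomial growth, put $\Phi_g(\zeta)=\mathbb E_x[Z_\delta^{i\sqrt\zeta}g(X_\delta)]$ and
$$\mu_{x,\delta,r}(g)=O(r)\Phi_g(r)-\frac1\pi\int_{\mathbb R}O(iy)\Phi_g(iy)\frac{r\,dy}{r^2+y^2}.\tag{8}$$
By Lemma A.5, this equals $\mathbb E_x[Ug(X_\delta)]$ for some $U\in L^q$ that does not depend on $g$. So $\mu_{x,\delta,r}$ is a complex measure with all moments finite. If $O\Phi_g$ is bounded on the half-plane, the Poisson formula gives $\mu_{x,\delta,r}(g)=0$.

For a real step function $b$ on $[0,\tau]$, let $P_\tau^bg(x)=\mathbb E_x[Z_\tau^bg(X_\tau)]$. By Girsanov's theorem, this is the transition operator of $dX=b\,dt+\sigma(X)\,dW$.

Let $k$ be the largest index such that $\varphi$ is not affine in its $k$th variable, and put $\Delta=t_k-t_{k-1}$. Let $\mathcal A$ be the space of continuous complex functions $g$ of polynomial growth such that
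$$\mu_{x,\delta,r}(P_\tau^bg)=0\quad\text{for all }x,r,b\text{ and all }\delta>0,\ \tau\ge0\text{ with }\delta+\tau<\Delta.\tag{9}$$
Each constraint has the form $\int g\,d\nu=0$, where $\nu$ is a complex measure with all moments finite.

**Step 2: $\mathcal A$ contains a non-affine real function.** Choose numbers $\bar y_i$, $i\ne k$, such that
$$g(x)=\varphi\Big(\bar y_1,\dots,\bar y_{k-1},\ x-x_0-\sum_{i<k}\bar y_i,\ \bar y_{k+1},\dots,\bar y_n\Big)$$
is not affine. Fix $x,\delta,\tau,b$ as in (9), and put $s=t_k-\delta-\tau>t_{k-1}$.

Consider the vector formed by the first $k-1$ increments in (1) and $X_s$. It has full support in the uncapped model, and the capped models converge to that model in law. Every neighborhood of $(\bar y_1,\dots,\bar y_{k-1},x)$ therefore has probability bounded below for large $j$. By (7) and Markov's inequality, we can choose histories $\omega_j$ on $[0,s]$ along which the vector converges to this point and $\mathbb E^{\Lambda_j}[|F-H_j|^p\mid\omega_j]\to0$.

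Define a drift $a_\lambda$ as follows. It is zero on $[0,s]$ and equals $\lambda$ on $(s,s+\delta]$. It is the time shift of $b$ on $(s+\delta,t_k]$. For $i>k$, it equals $\bar y_i/(t_i-t_{i-1})$ on $(t_{i-1},t_i]$.

Splitting the iterated integrals at $s$ shows that, given $\omega_j$, the variable $H_j$ belongs to the class $\mathcal I_{m_j}$ of the restarted process. By Lemma A.1(iii),
$$R_j(\lambda)=\mathbb E^{\Lambda_j}[Z_T^{a_\lambda}H_j\mid\omega_j]$$
is a polynomial of degree at most $m_j$. For fixed $\lambda$, replacing $H_j$ by $F$ changes this expectation by $o(1)$. Since $F$ is multi-affine in the increments after $t_k$, Lemma A.1(iii) then replaces those increments by the $\bar y_i$. Stability of stochastic equations with uniformly Lipschitz coefficients now gives
$$R_j(\lambda)\to\mathbb E_x\big[Z_\delta^\lambda\,(P_\tau^bg)(X_\delta)\big],\qquad\lambda\in\mathbb C.\tag{10}$$

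On the diagonals $\operatorname{Re}(\lambda^2)=0$, Hölder's inequality with exponents $p,2p',2p'$ and Lemma A.5 give
$$\log|R_j(\lambda)|\le C+\psi(|\lambda|^2)+\kappa_j|\lambda|^2,\qquad\kappa_j=C/\Lambda_j.$$
In particular, the $R_j$ are uniformly bounded on the diagonals within the unit disc. Bernstein's growth inequality for polynomials bounded on a segment then gives $|R_j(\lambda)|\le C(1+2|\lambda|)^{m_j}$ on the whole diagonals. Combining the two bounds,
$$\log\big|R_j(i\sqrt{iy})\big|\le C+\psi(y)+\psi_j(y),\qquad\psi_j(y)=\min\big(\kappa_j|y|,\,2m_j\sqrt{|y|}\big).$$
If $\kappa_j=0$, then $\psi_j=0$. Otherwise, split the integral at $|y|=(2m_j/\kappa_j)^2$ and use (7) to get
$$\int\frac{\psi_j(y)}{1+y^2}\,dy\le C\kappa_j\big(1+\log(m_j/\kappa_j)\big)\to0.$$

The function $R_j(i\sqrt\zeta)/(1+\zeta)^{m_j}$ is bounded and holomorphic, and $\log|1+\zeta|$ is the Poisson integral of its boundary values. The Poisson inequality therefore yields
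$$\log|R_j(i\sqrt\zeta)|\le C+\mathcal P\psi(\zeta)+\mathcal P\psi_j(\zeta).$$
The last term tends to zero for each $\zeta$. By (10), $O\Phi_{P_\tau^bg}$ is bounded. Hence $g\in\mathcal A$.

**Step 3: all the constraints are trivial.** The space $\mathcal A$ has two invariance properties. To obtain them, append a short interval of length $\varepsilon$ to the drift $b$ in (9).

- With drift $z/\varepsilon$ on that interval, $P_\varepsilon^{z/\varepsilon}f\to f(\cdot+z)$. So $\mathcal A$ is invariant under translations.
- With drift zero, $(P_\varepsilon^0f-f)/\varepsilon\to\frac12vf''$ for smooth $f$ with polynomially bounded derivatives. So $vf''\in\mathcal A$ for every such $f\in\mathcal A$.

Both limits hold pointwise with a uniform polynomial bound, so they pass under each constraint measure $\nu$.

Let $\Sigma=\{\xi\in\mathbb R:e^{i\xi x}\in\mathcal A\}$. This is the common zero set of the smooth functions $\xi\mapsto\int e^{i\xi x}\nu(dx)$, so it is closed. If $f\in\mathcal A$, then $\int f(x+z)\,\nu(dx)=0$ for all $z$. Taking the distributional Fourier transform in $z$ shows that
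$$\operatorname{supp}\hat f\subset\Sigma.\tag{11}$$

The space $\mathcal A$ contains a real function that is not a polynomial. Indeed, if $g$ is a polynomial, finite differences give a quadratic in $\mathcal A$, and then $v\in\mathcal A$. The function $v$ is not a polynomial, because it is $o(x^2)$ and tends to $+\infty$ at both ends. By (11), $\Sigma$ contains a pair $\pm\xi_0\ne0$.

For $\xi\in\Sigma\setminus\{0\}$ we have $ve^{i\xi x}\in\mathcal A$, and thus $\xi+\operatorname{supp}\hat v\subset\Sigma$. The symmetric set $\operatorname{supp}\hat v$ accumulates at zero. Otherwise, convolve $v$ with a Schwartz probability density whose Fourier transform has sufficiently small support. The result would be a polynomial that is $o(x^2)$ and tends to $+\infty$ at both ends, which is impossible.

Starting from $\pm\xi_0$, we can thus move within $\Sigma$ along each half-line, in both directions and by arbitrarily small steps. Since $\Sigma$ is closed, $\Sigma=\mathbb R$. Every constraint measure $\nu$ is therefore zero.

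**Step 4: contradiction.** Taking $\tau=0$ gives $\mu_{x,\delta,r}=0$ for all $x$, $r$ and $\delta<\Delta$. For bounded Borel $f$, Lemma A.5 gives $|O(iy)\Phi_f(iy)|\le\|f\|_\infty$. So (8) with $r=\xi^2$ yields
$$\big|\mathbb E_x[Z_\delta^{i\xi}f(X_\delta)]\big|\le e^{\mathcal P\psi(\xi^2)}\|f\|_\infty=e^{o(\xi^2)}\|f\|_\infty,$$
uniformly in $x$. This contradicts Lemma A.6. ∎

**Proof of Proposition 1.** The Stratonovich span is an algebra. It contains the variables $A_k=\int_0^Tt^kX_t\,dt$, which generate the $\sigma$-field of $X$. By martingale convergence, it suffices to prove that polynomials are dense in $L^p$ of the law of $(A_0,\dots,A_n)$, for each $n$.

Put $f(x)=\sqrt{1+x}$ in the CEV case and $f(x)=\sqrt{1+x^2}$ in the smile case. In both cases $v(f')^2\le Cf$ and $vf''\le Cf$. By Itô's formula, $\exp(e^{-Ct}f(X_t))$ is a supermartingale. Hence $\sup_tf(X_t)$ has an exponential moment.

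Polynomials are dense in $L^p$ of any finite-dimensional law with an exponential moment. Indeed, the Fourier transform of an annihilating measure is analytic near the real space and has zero Taylor series at the origin. This settles the smile case. In the CEV case, apply the same fact to $(\pm\sqrt{A_0},\dots,\pm\sqrt{A_n})$ with independent fair signs. Averaging the approximating polynomials over the signs gives polynomials in $A_0,\dots,A_n$. ∎
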